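\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\title{Sufficiency of the Transversality Condition\\
for Nonconcave Infinite Horizon Problems\\
with Subquadratic Potentials on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study infinite horizon problems whose Lagrangian is an even subquadratic
potential minus a regular quadratic kinetic term. The class includes indefinite
quadratic problems with unbounded coefficients. We determine all time scales and
kinetic terms for which, whatever the potential, a path with convergent integral
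is weakly maximal if and only if it is optimal on bounded intervals and satisfies
the usual transversality condition. In dimension one the answer is an explicit
integral test, valid on every time scale. In higher dimension the time scale must
contain a real half-line, and the test involves a logarithmic norm. No condition
at infinity is imposed on the competing paths. For the kinetic term
$|x^{\Delta^m}|^2$, the equivalence holds in continuous time in every order and
dimension, and on the integers only for scalar problems of first order.
\end{abstract}

\section{Introduction}

In the infinite horizon models that descend from Ramsey \cite{Ramsey}, the
Euler--Lagrange equation leaves a family of candidates, and economists use a
transversality condition to choose among them. Malinowska, Martins and Torres
\cite{MMT} formulated this condition on an arbitrary unbounded time scale $\T$.
For the problem of maximizing
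\begin{equation}\label{J}
J_T(x)=\int_a^T L(t,x^\sigma(t),x^\Delta(t))\,\Delta t
\end{equation}
as $T\to+\infty$, in the sense of Brock's weak maximality \cite{Brock}, it reads
\begin{equation}\label{TC}
\liminf_{T\to+\infty}\Theta(T)=0,\qquad
\Theta(t):=\partial_3L(t,x^\sigma(t),x^\Delta(t))\cdot x(t).
\end{equation}
They derived \eqref{TC} under hypotheses on the interchange of limits. They
observed that these hypotheses cannot be checked in advance, and that optimality
of the resulting candidate remains a separate question. They also asked about
problems of higher order. Further necessary conditions of the same kind are in
\cite{DT,MT,OCN}. Our subject is the separate question: when does \eqref{TC}
prove that the candidate is a solution?

For concave problems there are necessary and sufficient conditions
\cite{BS,Michel}. Without concavity, Kamihigashi \cite{Kami} showed that
homogeneity of the return function makes the standard transversality condition
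necessary. The usual sufficiency theorems, however, require concavity of a
Hamiltonian, or an inequality at infinity for every competing path, or both (see,
e.g., \cite{Belyakov,SS}). The difficulty is present even for indefinite
quadratic functionals. Morse and Leighton \cite{ML}, working with a stronger
notion of optimality, needed a singularity condition in addition to Jacobi's
condition. In linear-quadratic control with constant coefficients, the problem
with a free end at infinity is known to differ from the problem with a zero end
\cite{Trentelman,Willems}.

We answer the question for the Lagrangians
\begin{equation}\label{L}
L(t,u,v)=U(t,u)-K(t,u,v),\qquad
K(t,u,v)=(v-A(t)u)\cdot R(t)(v-A(t)u),
\end{equation}
where $u,v\in\R^n$, $R$ is positive definite, $U(t,0)=0$, and
$U(t,\theta u)\ge\theta^2U(t,u)$ for $|\theta|\le1$. The regularity and
regressivity assumptions are stated in Section~\ref{sec:main}. No sign or growth
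in $t$ is prescribed for $U$. Every quadratic form in $(u,v)$ that is negative
definite in $v$ can be written as \eqref{L}.

We give an explicit condition (W) on $\T$, $R$ and $A$ with two properties.
If (W) holds then, for every such $U$, a path with convergent integral is weakly
maximal exactly when it is optimal on bounded intervals and satisfies \eqref{TC}.
More generally, these two conditions characterize the maximizers of
$\liminf J_T$ among the paths for which this lower limit is finite
(Theorem~\ref{thm:main}). If (W) fails, there is a quadratic $U$ for which the
zero path meets both conditions, while $J_T\to+\infty$ along another path
(Theorem~\ref{thm:sharp}).

For $K=|v|^2$, condition (W) says that either $n=1$ or $\T$ contains a real
half-line. Thus continuous and discrete time behave alike for one state variable
and differently for two. Theorem~\ref{thm:higher} finds a similar division for
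the kinetic term $|x^{\Delta^m}|^2$. Theorem~\ref{thm:unshifted} shows that, for
$K=|v|^2$, the obstruction in first order disappears if the potential is
evaluated at $x$ instead of $x^\sigma$.

Several tools are classical. The necessity of \eqref{TC} comes from scaling the
tail of a path, as in \cite{Kami}. Linear cut-off functions correspond to the
weights of Kamenev's oscillation test \cite{Kamenev}, and the scalar integral in
(W) is that of the Leighton--Wintner theorem \cite{Leighton,Wintner}. Our
counterexamples use Picone's identity \cite{AB}. The higher-order estimate rests
on the normality of Euler differential operators, familiar from the theory of
Ces\`aro operators and Hardy--Rellich inequalities \cite{BHS,GLMW}. To our
knowledge, the resulting optimality criterion and the exact description of its
range of validity are new.

\section{Preliminaries}\label{sec:prelim}

We use the calculus on time scales as presented in \cite{BP}. Throughout, $\T$ is
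a closed subset of $\R$ with $\min\T=a$ and $\sup\T=+\infty$. The forward jump is
$\sigma(t)=\inf\{s\in\T:s>t\}$, the graininess is $\mu(t)=\sigma(t)-t$, and
$f^\sigma=f\circ\sigma$. Intervals are intersected with $\T$ unless they are
called real. A function is rd-continuous if it is continuous at right-dense
points and has left limits at left-dense points. The class $C^1_{rd}$ consists of
the functions with an rd-continuous delta derivative. For such functions,
\[
f^\sigma=f+\mu f^\Delta,\qquad
(fg)^\Delta=f^\Delta g+f^\sigma g^\Delta=f^\Delta g^\sigma+fg^\Delta .
\]
We write $\partial_i$ for the gradient in the $i$th argument, and
$c_+=\max\{c,0\}$. Two standard results will be needed.

\begin{lemma}[{\cite[Chapters 2 and 5]{BP}}]\label{lem:linear}
Let $C$ be an rd-continuous square matrix with $I+\mu C$ invertible. Then
$Y^\Delta=CY$, $Y(t_0)=I$, has a unique solution, and $Y(t)$ is invertible for all
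$t$. In the scalar case $Y>0$ if $1+\mu C>0$.
\end{lemma}

\begin{lemma}[Dubois-Reymond, see \cite{Bohner}]\label{lem:DR}
Let $f,g:\T\to\R^n$ be rd-continuous. Suppose that
$\int_a^T(f\cdot h^\sigma+g\cdot h^\Delta)\Delta t=0$ for every $T$ and every
$h\in C^1_{rd}$ with $h(a)=h(T)=0$. Then $g$ is delta differentiable and
$g^\Delta=f$.
\end{lemma}

We shall join finitely many $C^1_{rd}$ functions into a continuous function. The
result can fail to be $C^1_{rd}$ only at a junction $S$ that is dense on both
sides. Such a corner is removed by adding, for $t\ge S$, the function
$(t-S)(1-(t-S)/\delta)_+^2\,v$, with a suitable vector $v$ and a small
$\delta>0$ such that $S+\delta\in\T$. For a locally bounded Lagrangian this
changes all the integrals \eqref{J} by $O(\delta)$. We therefore use comparison
paths with finitely many corners without further comment.

\section{Main results}\label{sec:main}

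Consider the problem
\begin{equation}\label{problem}
\int_a^{+\infty}L(t,x^\sigma(t),x^\Delta(t))\,\Delta t\longrightarrow\max,
\qquad x\in C^1_{rd}(\T,\R^n),\quad x(a)=x_a,
\end{equation}
with $L$ given by \eqref{L}. Our standing assumptions on the kinetic term are
these:
\begin{itemize}
\item $R(t)$ is symmetric and positive definite, and $I-\mu(t)A(t)$ is
invertible;
\item $R$, $R^{-1}$ and $A$ are rd-continuous;
\item if $n\ge2$ and $\T$ contains a real half-line, then $R$ is of class $C^1$
on some such half-line $[b,+\infty[$.
\end{itemize}
We abbreviate $K[x,y]=(x^\Delta-Ax^\sigma)\cdot R(y^\Delta-Ay^\sigma)$ and
$K[x]=K[x,x]$.

\begin{definition}
A function $U:\T\times\R^n\to\R$ is a \emph{subquadratic potential} if
$t\mapsto U(t,\cdot)$ is rd-continuous with values in $C^1(\R^n)$ (with locally
uniform convergence of functions and gradients), $U(t,0)=0$, and
\begin{equation}\label{sub}
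U(t,\theta u)\ge\theta^2U(t,u)\qquad\text{for }-1\le\theta\le1 .
\end{equation}
\end{definition}

Such a potential is even in $u$. Examples are $u\cdot Q(t)u$ with any
rd-continuous matrix $Q$, the functions $-c(t)|u|^4$ and $c(t)\log(1+|u|^2)$ with
rd-continuous $c\ge0$, and sums of these.

\begin{definition}
A path is \emph{admissible} if it satisfies the constraints in \eqref{problem}.
An admissible path $x$ is \emph{weakly maximal} if
\[
\liminf_{T\to+\infty}\,\bigl(J_T(y)-J_T(x)\bigr)\le0
\]
for every admissible $y$. It is \emph{finitely optimal} (cf.\ \cite{Halkin}) if
$J_T(y)\le J_T(x)$ whenever $y$ is admissible and $y=x$ on $[T,+\infty[$.
\end{definition}

Put $V(y)=\liminf_{T\to+\infty}J_T(y)$. Let $V^*$ be the supremum of $V$ over all
admissible paths, and $V^0$ its supremum over those that vanish for all large
$t$.

\begin{definition}
\emph{Condition} (W) means the following.
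\begin{enumerate}
\item For $n=1$, let $e$ solve $e^\Delta=Ae^\sigma$, $e(a)=1$, and put $w=Re^2$.
We require
\[
\int_a^{+\infty}\frac{\Delta t}{w(t)}=+\infty .
\]
\item For $n\ge2$, we require that $\T$ contain a real half-line $[b,+\infty[$,
chosen as above, and that
\[
\int_b^{+\infty}\frac{dt}{w(t)}=+\infty,\qquad\text{where}\quad
w(t)=\exp\int_b^t\gamma(\tau)\,d\tau,\quad
\gamma=\max_{\xi\ne0}\frac{\xi\cdot(R'+RA+A^{\top}R)\xi}{\xi\cdot R\xi}.
\]
\end{enumerate}
\end{definition}

Here $\gamma/2$ is the logarithmic norm of the system $x'=Ax$ in the moving
metric $R(t)$. For $n=1$, the function $e$ has no zeros by
Lemma~\ref{lem:linear}, and the substitution $x=ez$ gives
$x^\Delta-Ax^\sigma=ez^\Delta$. It preserves $\Theta$, as well as the classes of
subquadratic and of quadratic potentials. Hence, \emph{in the proofs for $n=1$,
we assume that $A=0$ and $R=w$.}

\begin{definition}\label{def:cut}
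A \emph{cut-off on $[S,T]$} is a continuous, piecewise $C^1_{rd}$, nonincreasing
function $\varphi$ equal to $1$ on $[a,S]$ and to $0$ on $[T,+\infty[$. A path
$y$ \emph{can be cut off} if, for all sufficiently large $S$ and all
$\varepsilon>0$, there are $T>S$ and a cut-off on $[S,T]$ such that
\begin{equation}\label{cut}
\int_S^TK[\varphi y]\,\Delta t\le
\int_S^T(\varphi^\sigma)^2K[y]\,\Delta t+\varepsilon .
\end{equation}
\end{definition}

The function $-(\varphi^2)^\Delta$ is nonnegative and has integral $1$. For
$F\in C^1_{rd}$, integration by parts therefore gives
\begin{equation}\label{mean}
F(S)+\int_S^T(\varphi^\sigma)^2F^\Delta\,\Delta t
=-\int_S^T(\varphi^2)^\Delta F\,\Delta t\ \ge\ \inf_{t\ge S}F(t).
\end{equation}
The point of the next two lemmas is that they put no restriction on the growth
of $y$.

\begin{lemma}\label{lem:vector}
If $n\ge2$ and {\rm(W)} holds, then every path $y\in C^1_{rd}$ can be cut off.
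\end{lemma}

\begin{proof}
Let $S\ge b$, $s(t)=\int_S^td\tau/w$, and $\varphi=1-s/s(T)$ on $[S,T]$. Then
$\varphi\varphi'\le0$ and $\varphi''=-\gamma\varphi'$. The functions
$E=y\cdot Ry$ and $P=y\cdot R(y'-Ay)$ satisfy
\begin{equation}\label{energy}
2P=E'-y\cdot(R'+RA+A^{\top}R)y\ \ge\ E'-\gamma E .
\end{equation}
Consequently,
\[
K[\varphi y]-\varphi^2K[y]=2\varphi\varphi'P+(\varphi')^2E
\le\varphi\varphi'(E'-\gamma E)+(\varphi')^2E=(\varphi\varphi'E)'.
\]
The integral of the last expression over $[S,T]$ equals $E(S)/(w(S)s(T))$, which
tends to $0$ as $T\to+\infty$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $n=1$, $A=0$, $R=w$, and suppose that {\rm(W)} holds. Every path
$y\in C^1_{rd}$ that is eventually positive, or eventually negative, can be cut
off.
\end{lemma}

\begin{proof}
We may assume that $y>0$ on $[S,+\infty[$. Put $g=\min\{y^\Delta/y,0\}$, so that
$1+\mu g=\min\{y^\sigma/y,1\}>0$. The solution of $\kappa^\Delta=g\kappa$,
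$\kappa(S)=y(S)$, is positive and nonincreasing. Moreover,
\[
\Bigl(\frac\kappa y\Bigr)^\Delta=\frac{\kappa\,(gy-y^\Delta)}{yy^\sigma}\le0,
\]
with equality where $y^\Delta\le0$. At those points
$\kappa^\Delta=(\kappa/y)^\sigma y^\Delta$, and at all other points
$\kappa^\Delta=0$. For $\delta>0$ and $t\ge S$, define
\[
\vartheta(t)=\Bigl(1-\delta\int_S^t\frac{\Delta\tau}{w\kappa}\Bigr)_+,
\qquad \varphi=\frac{\vartheta\kappa}{y}.
\]
Since $\kappa\le y(S)$, condition (W) forces $\vartheta$ to vanish from some $T$
on. Thus $\varphi$ is a cut-off. We have $-(\varphi y)^\Delta=\alpha+\beta$, where
\[
0\le\alpha:=\vartheta^\sigma|\kappa^\Delta|\le\varphi^\sigma|y^\Delta|,
\qquad 0\le\beta:=\kappa|\vartheta^\Delta|\le\delta/w .
\]
It follows that
\[
K[\varphi y]=w(\alpha+\beta)^2\le w\alpha^2+2\delta(\alpha+\beta)
\le(\varphi^\sigma)^2K[y]-2\delta(\varphi y)^\Delta .
\]
This gives \eqref{cut} with $\varepsilon=2\delta y(S)$.
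\end{proof}

\begin{theorem}\label{thm:main}
Suppose that {\rm(W)} holds and that $U$ is a subquadratic potential. Then
$V^*=V^0$. Moreover, the following statements hold for every admissible path $x$
with $V(x)$ finite.
\begin{enumerate}
\item If $x$ is finitely optimal, then
\begin{equation}\label{gap}
0\le V^*-V(x)\le-\liminf_{T\to+\infty}\Theta(T).
\end{equation}
\item $V(x)=V^*$ if and only if $x$ is finitely optimal and satisfies the
transversality condition \eqref{TC}. In that case $x$ is weakly maximal.
\item If $J_T(x)$ converges, then $x$ is weakly maximal if and only if it is
finitely optimal and satisfies \eqref{TC}.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (W) involves neither the potential nor the candidate. If $A=0$ and
$R=r(t)R_0$ on a real half-line, with $R_0$ constant, it says that
$\int^{+\infty}dt/r=+\infty$. If $R$ and $A$ are constant on a real half-line, it
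says that $RA+A^{\top}R$ is negative semidefinite.
\end{remark}

\begin{proof}
\emph{Step 1: competitors can be brought to zero.}
Let $y$ be an admissible path that can be cut off. By \eqref{sub}, \eqref{cut},
and \eqref{mean} with $F(t)=J_t(y)$,
\[
V^0\ge V(\varphi y)\ge J_S(y)
+\int_S^T(\varphi^\sigma)^2\bigl(U(t,y^\sigma)-K[y]\bigr)\Delta t-\varepsilon
\ge\inf_{t\ge S}J_t(y)-\varepsilon .
\]
Hence $V^0\ge V(y)$. By Lemma~\ref{lem:vector}, this proves $V^*=V^0$ for
$n\ge2$.

Let $n=1$. If $y$ has arbitrarily large zeros $S$, continuing $y$ by zero after
$S$ gives $V^0\ge J_S(y)$, and so $V^0\ge V(y)$. Otherwise $y$ has no zeros on
some $[S,+\infty[$, and its sign is locally constant there. Replace $y$ on this
interval by $|y|\operatorname{sign}y(S)$. This leaves the potential unchanged and
does not increase the kinetic term. Lemma~\ref{lem:scalar} applies to the new
path, so again $V^0\ge V(y)$.

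\smallskip
\emph{Step 2: identities along a finitely optimal path.}
Let $x$ be finitely optimal. Its first variation vanishes, and Lemma~\ref{lem:DR}
gives the Euler--Lagrange equation
\begin{equation}\label{EL}
\frac{\Delta}{\Delta t}\partial_3L(t,x^\sigma,x^\Delta)
=\partial_2L(t,x^\sigma,x^\Delta).
\end{equation}
Put $G=\frac12\partial_2U(t,x^\sigma)\cdot x^\sigma$ and $D=U(t,x^\sigma)-G$.
Differentiation of \eqref{sub} at $\theta=1$ shows that $D\ge0$. By \eqref{EL},
\[
(\partial_3L\cdot h)^\Delta=\partial_2U(t,x^\sigma)\cdot h^\sigma-2K[x,h]
\]
for every path $h$. Taking $h=\varphi x$, with $\varphi$ scalar, we obtain
\begin{equation}\label{Green}
\int_S^T\bigl(\varphi^\sigma G-K[x,\varphi x]\bigr)\Delta t
=\tfrac12\bigl(\varphi(T)\Theta(T)-\varphi(S)\Theta(S)\bigr).
\end{equation}
In particular, $\frac12\Theta^\Delta=G-K[x]$, and
\begin{equation}\label{Jx}
J_T(x)=\tfrac12\Theta(T)-\tfrac12\Theta(a)+\int_a^TD\,\Delta t .
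\end{equation}
Let $\ell=\liminf\Theta$. If $\ell=-\infty$, then \eqref{gap} is trivial.
Otherwise, \eqref{Jx} and the finiteness of $V(x)$ show that both $\ell$ and
\[
c:=-\tfrac12\Theta(a)+\int_a^{+\infty}D\,\Delta t
\]
are finite, and that
\begin{equation}\label{c}
V(x)=c+\tfrac12\ell,\qquad J_T(x)\le c+\tfrac12\Theta(T).
\end{equation}

\smallskip
\emph{Step 3: returning from zero to the candidate.}
Keep the notation of Step~2, with $\ell$ finite. Let $z$ be admissible and
eventually zero. We claim that
\begin{equation}\label{claim}
c\ge V(z)+\tfrac12\ell .
\end{equation}
Suppose first that $x$ can be cut off. Take $S$ large, with $z=0$ on
$[S,+\infty[$, and let $\varphi$ satisfy \eqref{cut} for $x$. The path
$z+(1-\varphi)x$ agrees with $x$ from $T$ on. Finite optimality, \eqref{sub} and
$D\ge0$ yield
\begin{align*}
J_T(x)-V(z)&\ge\int_S^T\bigl((1-\varphi^\sigma)^2G-K[x-\varphi x]\bigr)\Delta t\\
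&=\int_S^T\bigl(G-K[x]\bigr)\Delta t
-2\int_S^T\bigl(\varphi^\sigma G-K[x,\varphi x]\bigr)\Delta t
+\int_S^T\bigl((\varphi^\sigma)^2G-K[\varphi x]\bigr)\Delta t .
\end{align*}
By \eqref{Green}, the first two terms add up to
$\frac12\Theta(T)+\frac12\Theta(S)$. By \eqref{cut} and \eqref{mean}, the third
is at least
\[
\frac12\int_S^T(\varphi^\sigma)^2\Theta^\Delta\Delta t-\varepsilon
\ge\frac12\inf_{t\ge S}\Theta(t)-\frac12\Theta(S)-\varepsilon .
\]
Together with \eqref{c}, this gives
$c\ge V(z)+\frac12\inf_{t\ge S}\Theta(t)-\varepsilon$, and \eqref{claim} follows.

It remains to consider $n=1$. Suppose that $x$ has arbitrarily large zeros $S$.
At these points $\Theta(S)=0$, so $\ell\le0$. For large such $S$, finite
optimality and \eqref{c} give $V(z)\le J_S(x)\le c$, which implies
\eqref{claim}. Suppose instead that $x$ eventually has no zeros. From then on it
can change sign only between a point $t$ and $\sigma(t)$. If this happened at two
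points $t_1<t_2$, reversing the sign of $x$ on $[\sigma(t_1),t_2]$ would strictly
decrease the kinetic integral, contrary to finite optimality. Hence $x$ has
eventually constant sign and can be cut off. The claim is proved.

By \eqref{c} and \eqref{claim}, $V(x)\ge V(z)+\ell$. Taking the supremum over $z$
and using Step~1, we obtain \eqref{gap}.

\smallskip
\emph{Step 4: the equivalences.}
If $x$ is finitely optimal and $\ell=0$, then $V(x)=V^*$ by \eqref{gap}.
Conversely, let $V(x)=V^*$. An improvement on a bounded interval would increase
$V$, so $x$ is finitely optimal, and \eqref{gap} gives $\ell\le0$. Fix $S>a$ and a
smooth function $\psi$ equal to $0$ near $a$ and to $1$ on $[S,+\infty[$. For
$y=(1-\varepsilon\psi)x$ and small $\varepsilon>0$, \eqref{Green} and \eqref{sub}
give
\[
J_S(y)=J_S(x)-\varepsilon\Theta(S)+o(\varepsilon),\qquad
V(y)-J_S(y)\ge(1-\varepsilon)^2\bigl(V(x)-J_S(x)\bigr).
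\]
Since $V(y)\le V(x)$, we conclude that $\Theta(S)\ge2(J_S(x)-V(x))$. Taking the
lower limit in $S$ gives $\ell\ge0$, and so \eqref{TC} holds.

Finally, for every admissible $y$,
\[
\liminf_{T\to+\infty}\bigl(J_T(y)-J_T(x)\bigr)\le V(y)-V(x),
\]
with equality when $J_T(x)$ converges. This completes the proof of items 2 and 3.
\end{proof}

For a quadratic potential $U=u\cdot Q(t)u$, \emph{Jacobi's condition} will mean
that $J_T(h)\le0$ for all $T$ and all $h\in C^1_{rd}$ with $h(a)=h(T)=0$. Its
relation to conjugate points is studied in \cite{AB,Bohner}.

\begin{corollary}\label{cor:quadratic}
Suppose that {\rm(W)} holds and that $U=u\cdot Q(t)u$, with $Q$ rd-continuous.
If Jacobi's condition holds, then every admissible solution of \eqref{EL} that
satisfies \eqref{TC} is weakly maximal. Conversely, if $x$ is weakly maximal and
$J_T(x)$ has a finite limit, then Jacobi's condition, \eqref{EL} and \eqref{TC}
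hold.
\end{corollary}

\begin{proof}
For a quadratic functional, finite optimality is equivalent to \eqref{EL}
together with Jacobi's condition. Also $D=0$ in \eqref{Jx}, so \eqref{TC} makes
$V(x)$ finite. Now apply Theorem~\ref{thm:main}.
\end{proof}

We next show that (W) cannot be weakened, for any time scale or kinetic term
under consideration.

\begin{theorem}\label{thm:sharp}
Suppose that {\rm(W)} fails, and let $x_a=0$. There is an rd-continuous symmetric
matrix $Q$ such that, for $U=u\cdot Q(t)u$, the zero path is finitely optimal and
satisfies \eqref{TC}, while $J_T(y)\to+\infty$ for some admissible $y$.
\end{theorem}

\begin{proof}
Let $W\in C^1_{rd}$ be a symmetric matrix such that $Z=R+\mu W$ is positive
definite and $Z^{-1}$ is rd-continuous. Define
\begin{equation}\label{Q}
Q=A^{\top}RA-W^\Delta-(RA+W)^{\top}Z^{-1}(RA+W).
\end{equation}
With $u=y^\sigma$ and $v=y^\Delta$, we have
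$(y\cdot Wy)^\Delta=u\cdot W^\Delta u+2u\cdot Wv-\mu\,v\cdot Wv$. Completing the
square in $v$ gives Picone's identity
\begin{equation}\label{Picone}
J_T(y)=-\bigl[y\cdot Wy\bigr]_a^T-\int_a^Td\cdot Z^{-1}d\;\Delta t,
\qquad d=R(y^\Delta-Ay^\sigma)-Wy .
\end{equation}
Thus Jacobi's condition holds, and the zero path is finitely optimal, with
$\Theta\equiv0$. It suffices to choose $W$ and an admissible $y$ so that
\begin{equation}\label{goal}
y\cdot Wy\to-\infty,\qquad\int_a^{+\infty}d\cdot Z^{-1}d\;\Delta t<+\infty .
\end{equation}

\emph{Case I: $n=1$.} The function $h(t)=\int_t^{+\infty}\Delta\tau/w$ is finite
and positive, and it decreases to $0$. Put $\omega=h^{-1/2}\in C^1_{rd}$. Since
$\omega/w\le(-2\sqrt h)^\Delta$, we can define
\[
z(t)=1+\int_t^{+\infty}\frac\omega w\,\Delta\tau,\qquad
W=-\frac\omega z=\frac{wz^\Delta}{z}.
\]
Then $W\in C^1_{rd}$ and $Z=wz^\sigma/z>0$. Let $y$ be any admissible path that
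eventually equals $z$. For large $t$ we have $d=0$ and
$Wy^2=-\omega z\le-\omega$, so \eqref{goal} holds.

\smallskip
\emph{Case II: $n\ge2$, $\T$ contains the real half-line $[b,+\infty[$, and
$\int_b^{+\infty}dt/w<+\infty$.}
There is a $C^1$ function $\xi$ on $[b,+\infty[$ such that
\[
\xi\cdot R\xi=1,\qquad\int_b^{+\infty}(\gamma-\tilde\gamma)\,dt\le1,
\qquad\text{where }\tilde\gamma=\xi\cdot(R'+RA+A^{\top}R)\xi\le\gamma .
\]
Indeed, by uniform continuity, on each unit interval the quotient defining
$\gamma$ is maximized up to any prescribed error by a step function with values
in the unit sphere. The sphere is connected, so successive values can be joined
smoothly on intervals of arbitrarily small total length. Choose summable errors,
and then normalize.

Put $\tilde w(t)=\exp\int_b^t\tilde\gamma$, so that $\tilde w\ge w/3$. Define
\[
h(t)=\int_t^{+\infty}\frac{d\tau}{\tilde w},\qquad E=\tilde w\sqrt h,\qquad
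y=\sqrt E\,\xi,\qquad p=R(y'-Ay).
\]
The equality in \eqref{energy} gives
$2y\cdot p=E'-\tilde\gamma E=-1/(2\sqrt h)\to-\infty$. The continuous symmetric
matrix
\[
W_0=\frac{py^{\top}+yp^{\top}}{|y|^2}-\frac{(p\cdot y)\,yy^{\top}}{|y|^4}
\]
satisfies $W_0y=p$. Approximate it by a symmetric matrix $W$ of class $C^1$, so
closely that $d=(W_0-W)y$ satisfies $|y\cdot d|\le1$ and
$d\cdot R^{-1}d\le\exp(-t)$. Multiply $y$ and $W$ by a smooth function equal to
$0$ near $b$ and to $1$ beyond $b+1$, and extend both by zero to $[a,b]$. Then
$Z=R$ and \eqref{goal} holds.

\smallskip
\emph{Case III: $n\ge2$ and $\T$ contains no real half-line.}
Choose right-scattered points $t_0<t_1<\cdots$ tending to $+\infty$, and put
$B_j=[\sigma(t_{j-1}),t_j]$ for $j\ge1$. Choose $\eta_j>0$ with
$\mu\eta_jI\le R/2$ on $B_j$. The equation
\begin{equation}\label{block}
R(y^\Delta-Ay^\sigma)+\eta_jy=0
\end{equation}
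is equivalent to $y^\Delta=Cy$ with $C=(I-\mu A)^{-1}(A-\eta_jR^{-1})$, and
\[
I+\mu C=(I-\mu A)^{-1}(I-\mu\eta_jR^{-1})
\]
is invertible on $B_j$. By Lemma~\ref{lem:linear}, there is $M_j$ such that every
solution with $|y(\sigma(t_{j-1}))|\ge M_j$ satisfies $\eta_j|y|^2\ge j$
throughout $B_j$.

Set $y=0$ on $[a,t_0]$, and choose $y(\sigma(t_0))$ of norm at least $M_1$.
Inductively, continue $y$ through $B_j$ by \eqref{block}, and determine
$y(\sigma(t_j))$ from
\[
R(y^\Delta-Ay^\sigma)+\eta_jy=\zeta_j\quad\text{at }t=t_j,
\qquad\text{where }\zeta_j\cdot y(t_j)=0 .
\]
The left-hand side is an invertible affine function of $y(\sigma(t_j))$. Since
$n\ge2$, we can take $\zeta_j$ so large that $|y(\sigma(t_j))|\ge M_{j+1}$.

Having defined $y$, set $W=0$ on $[a,t_0]$ and
\[
W=-\eta_jI+\lambda_j\bigl(|y|^2I-yy^{\top}\bigr)\quad\text{on }B_j,
\]
with $\lambda_j>0$. The blocks are separated by gaps, so $y$ and $W$ are of class
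$C^1_{rd}$. Also $Z\ge R/2$, and $y\cdot Wy=-\eta_j|y|^2\le-j$ on $B_j$. The
function $d$ vanishes except at the points $t_j$, and $d(t_j)=\zeta_j$ for
$j\ge1$. At $t_j$ we have $Z\ge\mu\lambda_j(|y|^2I-yy^{\top})$ and
$\zeta_j\cdot y=0$, whence
\[
\mu\,\zeta_j\cdot Z^{-1}\zeta_j
=\mu\max_{v\in\R^n}\,(2\zeta_j\cdot v-v\cdot Zv)
\le\frac{|\zeta_j|^2}{\lambda_j|y(t_j)|^2}.
\]
Choosing $\lambda_j$ to make this at most $2^{-j}$, we obtain \eqref{goal}.
\end{proof}

We turn to problems of order $m\ge1$, in the formulation of \cite{MT}:
\begin{equation}\label{higher}
J_T(x)=\int_a^T\Bigl(U\bigl(t,x^{\sigma^m}(t)\bigr)
-\bigl|x^{\Delta^m}(t)\bigr|^2\Bigr)\Delta t .
\end{equation}
Admissible paths are now of class $C^m_{rd}$, with
$x(a),\dots,x^{\Delta^{m-1}}(a)$ prescribed. The notions of optimality and the
values $V$, $V^*$, $V^0$ are defined as before.

\begin{theorem}\label{thm:higher}
Consider the functional \eqref{higher}, with paths in $\R^n$.
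\begin{enumerate}
\item Let $\T$ be a real half-line and $U$ a subquadratic potential. For all $m$
and $n$, finitely optimal paths are of class $C^{2m}$, and all conclusions of
Theorem~\ref{thm:main} hold with
\begin{equation}\label{Thetam}
\Theta=-2\sum_{k=0}^{m-1}(-1)^k\,x^{(m+k)}\cdot x^{(m-1-k)} .
\end{equation}
\item Let $\T=\{0,1,2,\dots\}$. If $m=n=1$, Theorem~\ref{thm:main} applies. In
every other case there is a quadratic potential for which, with zero initial
data, the zero path is finitely optimal and $J_T(y)\to+\infty$ for some
admissible $y$.
\end{enumerate}
\end{theorem}

\begin{remark}
The function \eqref{Thetam} is the sum of the $m$ expressions that occur in the
separate transversality conditions of \cite{MT}. For the problems in item~1, a
single scalar condition at infinity is therefore enough.
\end{remark}

\begin{proof}
1. A finitely optimal path satisfies $2(-1)^mx^{(2m)}=\partial_2U(t,x)$ in the
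sense of distributions. The right-hand side is continuous, so $x\in C^{2m}$. Put
$K[x,y]=x^{(m)}\cdot y^{(m)}$. Integrating by parts $m$ times gives
\eqref{Green}, with $\Theta$ as in \eqref{Thetam}, for every $\varphi\in C^m$
whose derivatives of orders $1,\dots,m-1$ vanish at $S$ and $T$. When every path
can be cut off, the proof of Theorem~\ref{thm:main} uses only the bilinearity of
$K$ and the relations \eqref{sub}, \eqref{cut}, \eqref{mean} and \eqref{Green}.
It therefore suffices to prove \eqref{cut} for every $y\in C^m$, with a cut-off
of class $C^m$ on $\T$.

We first show that, for $f\in C^m([0,+\infty[,\R^n)$ with bounded support,
\begin{equation}\label{Euler}
\int_0^{+\infty}\bigl|(s^{m+1}f)^{(m)}\bigr|^2ds
\le\int_0^{+\infty}\bigl|s^{m+1}f^{(m)}\bigr|^2ds .
\end{equation}
Let $H=s\frac d{ds}+\frac12$ and $g=sf$. Then
\[
(s^{m+1}f)^{(m)}=\prod_{j=1}^m\bigl(H+j-\tfrac12\bigr)g,\qquad
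s^{m+1}f^{(m)}=\prod_{j=1}^m\bigl(H-j-\tfrac12\bigr)g .
\]
These are identities between differential operators, and they can be checked on
powers of $s$. If $h$ is of class $C^1$ with bounded support, then
$2h\cdot Hh=(s|h|^2)'$. Hence, in $L^2(0,+\infty)$,
\[
\|(H+\lambda)h\|^2=\|Hh\|^2+\lambda^2\|h\|^2\qquad(\lambda\in\R).
\]
The factors commute, so replacing $H+j-\frac12$ by $H-j-\frac12$, one factor at a
time, never decreases the norm. This proves \eqref{Euler}.

Fix $S>a$ and a smooth nondecreasing function $\chi$ with $\chi=0$ on $[a,S]$ and
$\chi(t)=t-S-1$ for $t\ge S+2$. For large $N$, put
\[
\varphi=(1-\chi/N)_+^{m+1},\qquad T=S+1+N .
\]
This is a cut-off of class $C^m$, equal to $((T-t)/N)^{m+1}$ on $[S+2,T]$. Choose
$\tilde y\in C^m$ equal to $0$ for $t\le S+2$ and to $y$ for $t\ge S+3$. Applied
to $f(s)=\tilde y(T-s)$, inequality \eqref{Euler} gives
\[
\int_S^T\bigl(K[\varphi\tilde y]-\varphi^2K[\tilde y]\bigr)dt\le0 .
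\]
Replacing $\tilde y$ by $y$ changes the integrand only on $[S,S+3]$. There
$\varphi\to1$ in $C^m$ as $N\to+\infty$, so both integrands tend uniformly to
zero. This proves \eqref{cut}.

\smallskip
2. For $m=1$, apply Theorems~\ref{thm:main} and \ref{thm:sharp}. Let $m\ge2$. It
is enough to treat $n=1$, since further coordinates can be given the potential
zero. Extend admissible paths by zero to the negative integers, take
$U(t,u)=q(t+m)u^2$, and write $\nabla x(t)=x(t)-x(t-1)$. Then $J_T=-F_{T+m-1}$,
where
\[
F_N(x)=\sum_{t\le N}\bigl((\nabla^mx(t))^2-q(t)x(t)^2\bigr).
\]
For $x$ with finite support,
\[
\sum_t(\nabla^mx(t))^2=\sum_{|s-t|\le m}(-1)^{t-s}\binom{2m}{m+t-s}x(s)x(t).
\]
Put $t_1=m$ and $t_{k+1}=t_k+d_k$, where $d_k$ is alternately $m$ and $m-1$. Since
$t_{k+2}-t_k>m$, only consecutive points of this sequence interact. Define
\[
g_k=\binom{2m}{m+d_k},\qquad\tau_k=\sum_{j=d_k}^m\binom mj^2,\qquad
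\xi_1=1,\qquad\xi_{k+1}=\frac{9\,\tau_k}{10\,g_k}\,\xi_k,
\]
and $g_0=\xi_0=0$. The pair $(g_k,\tau_k)$ is alternately $(1,1)$ and
$(2m,m^2+1)$. Hence $\xi_{k+2}/\xi_k\ge\frac{81}{100}\cdot\frac54>1$, and
$\xi_k\to+\infty$. With $\delta_k=2^{-k}\xi_k^{-2}$, set
\[
q(t_k)=\binom{2m}m-\frac{g_{k-1}\xi_{k-1}+g_k\xi_{k+1}}{\xi_k}-\delta_k .
\]
If $x$ has finite support contained in $\{t_k\}$, the inequality
\[
2|x(t_k)x(t_{k+1})|\le\frac{\xi_{k+1}}{\xi_k}x(t_k)^2
+\frac{\xi_k}{\xi_{k+1}}x(t_{k+1})^2
\]
gives $F_\infty(x)\ge\sum_k\delta_kx(t_k)^2$. For a general $x$ with finite
support, each $t_k$ also occurs in at most $2m$ cross terms with points $t$
outside the sequence. Each such term is at least
$-\frac{\delta_k}{2m}x(t_k)^2-C_kx(t)^2$ for a constant $C_k$, and each $t$ occurs
in finitely many of them. Taking $q(t)$ sufficiently negative at the points
outside the sequence, we get $F_\infty(x)\ge0$ for every admissible $x$ with
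finite support. Thus the zero path is finitely optimal.

Now let $y(t_k)=(-1)^{t_k+k}\xi_k$, and let $y=0$ elsewhere. Let $y_k$ equal $y$
up to $t_k$ and zero afterwards. Our choices of signs and of $q$ give
\[
F_\infty(y_k)=g_k\xi_k\xi_{k+1}+\sum_{i=1}^k2^{-i},\qquad
\sum_{t\ge t_{k+1}}(\nabla^my_k(t))^2=\tau_k\xi_k^2 .
\]
For $t_k\le N<t_{k+1}$, it follows that
\[
F_N(y)=F_N(y_k)\le F_\infty(y_k)-\tau_k\xi_k^2\le1-\tfrac1{10}\tau_k\xi_k^2 .
\]
Therefore $J_T(y)\to+\infty$.
\end{proof}

Our last result concerns the point at which the potential is evaluated.

\begin{theorem}\label{thm:unshifted}
Let $\T$ and $n$ be arbitrary. Let $r$ and $1/r$ be positive and rd-continuous,
with $\int_a^{+\infty}\Delta t/r=+\infty$, and let $U$ be a subquadratic
potential. For the unshifted functional
\[
J_T(x)=\int_a^T\bigl(U(t,x(t))-r(t)|x^\Delta(t)|^2\bigr)\Delta t,
\]
all conclusions of Theorem~\ref{thm:main} hold with
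$\Theta=-\bigl(2rx^\Delta+\mu\,\partial_2U(t,x)\bigr)\cdot x$.
\end{theorem}

\begin{proof}
Let $x$ be finitely optimal, and put $p=-2rx^\Delta-\mu\,\partial_2U(t,x)$. The
integrand of the first variation is
$\partial_2U(t,x)\cdot h^\sigma+p\cdot h^\Delta$. By Lemma~\ref{lem:DR}, it equals
$(p\cdot h)^\Delta$. Hence \eqref{Green} holds with
$G=\frac12\partial_2U(t,x)\cdot x$ and with $\varphi$ in place of
$\varphi^\sigma$. Relation \eqref{mean} also holds with $\varphi$ in place of
$\varphi^\sigma$, provided $F$ is replaced by $F^\sigma$ in its middle term.

For any path $y$, take $s(t)=\int_S^t\Delta\tau/r$ and $\varphi=1-s/s(T)$ on
$[S,T]$. We have
\[
|(\varphi y)^\Delta|^2=\varphi\varphi^\sigma|y^\Delta|^2
+\varphi^\Delta\bigl(\varphi|y|^2\bigr)^\Delta,\qquad
r\varphi^\Delta=-\frac1{s(T)} .
\]
Since $\varphi\varphi^\sigma\le\varphi^2$, it follows that
\[
\int_S^Tr|(\varphi y)^\Delta|^2\Delta t
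\le\int_S^T\varphi^2r|y^\Delta|^2\Delta t+\frac{|y(S)|^2}{s(T)} .
\]
For large $T$ this is \eqref{cut}, again with $\varphi$ in place of
$\varphi^\sigma$. The proof of Theorem~\ref{thm:main} now applies with the shifts
removed.
\end{proof}

\section{Illustrative examples}

\begin{ex}
On the real half-line $[1,+\infty[$, consider
\[
\int_1^{+\infty}\Bigl(\frac c{t^2}\,x^2-(x')^2\Bigr)dt\longrightarrow\max,
\qquad x(1)=1,\qquad0<c\le\tfrac14 .
\]
The Lagrangian is strictly convex in $x$. Let $\alpha=\frac12-\sqrt{\frac14-c}$.
Formula \eqref{Q} with $W=\alpha/t$ gives $Q=c/t^2$, so Jacobi's condition holds.
The extremal $x=t^\alpha$ has $\Theta=-2\alpha t^{2\alpha-1}$. For $c<\frac14$ it
is weakly maximal, by Corollary~\ref{cor:quadratic}. For $c=\frac14$ we have
$J_T(x)=0$ and $\Theta\equiv-1$. The same corollary shows that $x$ is then not
weakly maximal, although it is finitely optimal.
\end{ex}

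\begin{ex}
On the real half-line $[0,+\infty[$, let $L=q(t)|u|^2-|u|^4-|v|^2$, where
$u,v\in\R^n$ and $q$ is any continuous function. Suppose that $\rho>0$ satisfies
\[
\rho''+q\rho=2\rho^3,\qquad\rho(0)=|x_a|,\qquad\rho\rho'\to0,\qquad
\int_0^{+\infty}\rho^4dt<+\infty .
\]
We claim that $x=\rho\,x_a/|x_a|$ is weakly maximal. Indeed,
\[
L\le\rho^4+(q-2\rho^2)|u|^2-|v|^2,
\]
with equality along $x$. The path $x$ is an extremal of the right-hand side, whose
quadratic part satisfies Jacobi's condition by \eqref{Picone} with
$W=(\rho'/\rho)I$. Hence $x$ is finitely optimal. Since $\Theta=-2\rho\rho'$ and
$D=\rho^4$, formula \eqref{Jx} shows that $J_T(x)$ converges, and
Theorem~\ref{thm:main} applies.
\end{ex}

\begin{ex}
The failure in discrete time occurs even for two uncoupled problems with periodic
coefficients. On $\T=\{0,1,2,\dots\}$, let
\[
(f(t),q(t))=(4,-6)\ \text{ for even }t,\qquad
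(f(t),q(t))=(1,\tfrac32)\ \text{ for odd }t .
\]
For the scalar Lagrangian $q(t)u^2-v^2$ and any $\psi$ with $\psi(0)=0$, identity
\eqref{Picone} with $W=f^\Delta/f$ reads
\[
J_T(\psi f)=-f(T)f^\Delta(T)\,\psi(T)^2-4\sum_{t<T}\psi^\Delta(t)^2 .
\]
The product $ff^\Delta$ equals $-12$ at even times and $3$ at odd times. Hence the
zero path is weakly maximal. The same is true with $q(t+1)$ and $f(t+1)$ in place
of $q(t)$ and $f(t)$. For the sum of the two problems,
\[
L=q(t)u_1^2+q(t+1)u_2^2-v_1^2-v_2^2,
\]
the zero path is finitely optimal. Nevertheless, the path
$y(t)=t\,(f(t),f(t+1))$ gives $J_T(y)=9T^2-8T$. By
Corollary~\ref{cor:quadratic}, no quadratic potential can produce this behavior
with $K=|v|^2$ in continuous time.
\end{ex}

\begin{ex}
Neither assumption on the integral along $x$ can be deleted from
Theorem~\ref{thm:main}. Take the real half-line $[0,+\infty[$, with $n=1$ and
$K=v^2$.

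Let $x=2+\sin t$ and $U=-(x''/x)u^2$. Apply \eqref{Picone} with $W=x'/x$ at the
zeros $T$ of $x'$. It gives $J_T(y)\le J_T(x)$ for every admissible $y$, so $x$ is
weakly maximal. Here $J_T(x)$ is bounded and does not converge, and
$\liminf\Theta<0$.

Next let $U=2u^2-u^4$ and $\Phi(u)=u-u^3/3$. Along any path $y$,
\[
L=1-\bigl(y'\pm(1-y^2)\bigr)^2\pm2\,\Phi(y)' .
\]
For $t_0>0$, the path $x=\tanh(t_0-t)$ is therefore finitely optimal. It
satisfies $\Theta\to0$, but $V(x)=+\infty$. It is not weakly maximal, since
$y=\tanh(t_0+t)$ gives $J_T(y)-J_T(x)\to4\Phi(\tanh t_0)>0$.
\end{ex}

\section{Conclusion and future work}

For the Lagrangians \eqref{L}, condition (W) decides whether, for all
subquadratic potentials, finite optimality and the transversality condition of
\cite{MMT} characterize the weakly maximal paths with convergent integral. When
(W) holds, the defect in the transversality condition also bounds the loss of
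value, by \eqref{gap}. When it fails, even the zero extremal of a quadratic
problem satisfying Jacobi's condition can be overtaken by an unbounded amount.

Two questions remain open. In higher order we have treated only the kinetic term
$|x^{\Delta^m}|^2$, on a real half-line and on the integers. We do not know the
analogue of (W) for variable coefficients or for other time scales, such as
$\{q^k:k\ge0\}$ with $q>1$. Also, Step~3 of the proof of Theorem~\ref{thm:main}
uses the fact that the kinetic term is quadratic. Homogeneous kinetic terms of
other degrees would require a different argument.

\end{document}
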